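# Shadow Excess and the Limits of Quadratic Reconstruction of Regular Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shadow minimizing monotone Boolean functions of the class KK-MBF can be reconstructed with O(n²) membership queries. We determine how far this bound extends when shadows are only nearly minimal. The *excess* of a function is the total amount by which the shadows of its zeros, taken layer by layer, exceed the Kruskal–Katona minimum. Every function of excess s that is regular with respect to a known order of the variables is reconstructed with at most 16n(n+s) queries. For large n and n ≤ s ≤ 2^{√n}, a construction shows that this is optimal up to a factor O(log_n s · log(2s/n)). Consequently, these functions admit quadratic reconstruction if and only if the permitted excess is O(n). Without regularity, even the functions of excess 0 need as many queries as arbitrary monotone functions, and there are 2^{Θ(n³)} of them.

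**Key words:** monotone Boolean function, reconstruction, shadow, KK-MBF class, regular function, lower bound.

## 1. Introduction

A monotone Boolean function (MBF) records which subsets of n constraints are compatible. When compatibility tests are expensive, one wants to recover the function from few of its values. In the worst case this takes $C_n^{\lfloor n/2\rfloor}+C_n^{\lfloor n/2\rfloor+1}$ queries (Korobkov, 1965; Hansel, 1966), so efficient recognition needs further assumptions.

Aslanyan, Katona and Sahakyan (2024) took such an assumption from the theorem of Kruskal (1963) and Katona (1968). In their class KK-MBF, the zeros on each layer form an initial segment of a fixed order, and so have the smallest possible shadow. They showed that O(n²) queries suffice and that each function has a resolving set of at most 2(n−1) vertices. Their algorithms need the zeros to be exactly an initial segment. This leaves open whether small shadows are in themselves a reason for fast recognition, and how small they have to be.

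We separate two properties of KK-MBF functions. The first is *regularity* with respect to a known order of the variables. The second is that the *excess* of the shadows over the Kruskal–Katona minimum is zero. Let $\mathcal R_n(s)$ be the class of regular functions of excess at most s. Already $\mathcal R_n(0)$ is larger than KK-MBF. We prove the following.

- One algorithm, which need not know s, reconstructs every function of $\mathcal R_n(s)$ with at most $16n(n+s)$ queries (Proposition 1).
- For large n and $n\le s\le 2^{\sqrt n}$, every algorithm for $\mathcal R_n(s)$ needs $\Omega\big(ns/(\log_n s\cdot\log(2s/n))\big)$ queries. In $\mathcal R_n(0)$ some functions already need resolving sets of size $\Omega(n^2)$ (Proposition 2).
- Hence the quadratic bound extends to $\mathcal R_n(s)$ exactly when $s=O(n)$, that is, when the average excess per layer is bounded (Proposition 3).
- If regularity is dropped, zero excess does not save a single query in the worst case (Proposition 4).

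Earlier identification algorithms for monotone and regular functions (Gainanov, 1984; Boros *et al.*, 1997; Makino and Ibaraki, 1998) have bounds in terms of the number of lower units and upper zeros. That number is exponential even for the majority function, whose excess is zero. Gerbner *et al.* (2026) consider functions with a given number of lower units.

Families with minimum shadow were studied by Mörs (1985) and Füredi and Griggs (1986), and characterized by Serra and Vena (2023). Stability theorems (Keevash, 2008; O'Donnell and Wimmer, 2013; Keevash and Long, 2020) describe families with nearly minimum shadow approximately. Reconstruction needs an exact description, and our main technical step bounds the size of such a description linearly in the excess.

Section 2 fixes the notation. Section 3 contains the structural lemmas and the algorithm, Section 4 the lower bound, and Section 5 the case without regularity. Some remarks close the paper.

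## 2. Preliminaries

### 2.1. Monotone Boolean Function Recognition

We write the vertices of the cube $B^n$ as binary words. The layer of words with k 1s and r 0s is denoted by $L(k,r)$. Words of equal length are compared by their serial numbers, that is, as binary integers. An *initial segment* of a layer consists of its smallest words. The terms *above*, *below* and *upper (lower) neighbour* refer to the component-wise order. For a word u and a family F, we put $uF=\{u\alpha:\alpha\in F\}$, and we define $Fu$ similarly.

The *zeros* and *units* of f are the vertices where f equals 0 and 1. A *resolving set* for f in a class $\mathcal S$ is a set of vertices on which no other member of $\mathcal S$ agrees with f. The *Shannon complexity* $\varphi(\mathcal S)$ is the least worst-case number of membership queries that identifies an unknown member of $\mathcal S$. The vertices queried always form a resolving set.

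**Definition 1.** A family $F\subseteq L(k,r)$ is *shifted* if it is closed under replacing a factor 10 by 01. An MBF is *regular* if its zeros on each layer form a shifted family. The order of the variables is fixed and known throughout.

A shifted family is closed under moving a 1 to any later position that holds a 0. If it is nonempty, it contains the smallest word $0^r1^k$. If it is not the whole layer, it misses the largest word $1^k0^r$.

### 2.2. Shadows and Shadow Excess

Let $F\subseteq L(k,r)$. We use the following notation.

- $\partial F$ is the shadow of F, the set of lower neighbours of its members.
- $KF$ is the set of words of $L(k+1,r-1)$ all of whose lower neighbours lie in F.
- $F^\circ$ is the initial segment of $L(k,r)$ of size $|F|$.
- $\mu(F)=|F|/|L(k,r)|$.

We write $\partial F^\circ$ and $KF^\circ$ for $\partial(F^\circ)$ and $K(F^\circ)$. Two published theorems on shadows are needed.

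**Theorem A** (Kruskal, 1963; Katona, 1968). *The shadow of an initial segment is an initial segment, and $|\partial F|\ge|\partial F^\circ|$.*

**Theorem B** (Füredi and Griggs, 1986, Theorem 2.1). *If $|\partial F|=|\partial F^\circ|$, then $|\partial^jF|=|\partial^jF^\circ|$ for all j.*

**Definition 2.** The *excess* of F is $e(F)=|\partial F|-|\partial F^\circ|$. The excess $e(f)$ of an MBF is the sum, over all layers, of the excess of its set of zeros on that layer. The class of regular functions on $B^n$ with $e(f)\le s$ is denoted by $\mathcal R_n(s)$.

All KK-MBF functions belong to $\mathcal R_n(0)$, but the converse fails. For example, let the units in $B^5$ be 11000, 10100, 01100 and all words with at least three 1s. This function is regular and has excess 0, although the zero 10010 is larger than the unit 01100.

The *dual* family $F^*\subseteq L(r,k)$ is obtained from $L(k,r)\setminus F$ by exchanging the letters 0 and 1. Duality preserves shifted families and initial segments, and $\partial(F^*)=(KF)^*$. Hence K maps initial segments to initial segments, and

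$$e^*(F):=|KF^\circ|-|KF|=e(F^*)\ge0 .$$

By Theorem B, $e^*(F)=0$ implies $|K^jF|=|K^jF^\circ|$ for all j. Put $\varepsilon(F)=e(F)+e^*(F)$. The dual excess $e^*$ is only a tool of the proof, and our classes place no bound on it.

Two adjacent layers form a connected biregular bipartite graph. Therefore, for $k\ge1$,

$$\mu(\partial F)\ge\mu(F),\quad\text{with strict inequality if }0<\mu(F)<1. \tag{1}$$

The same holds for upper shadows. Since $\partial KF\subseteq F$, we also have $\mu(KF)\le\mu(F)$.

Finally, let $t_0(\alpha)$ and $t_1(\alpha)$ be the numbers of trailing 0s and trailing 1s of α. If F is shifted, a word lies in $\partial F$ exactly when changing its last 0 to 1 gives a member of F. A word lies in $KF$ exactly when changing its last 1 to 0 gives a member of F. So, for shifted F,

$$|\partial F|=\sum_{\alpha\in F}t_1(\alpha),\qquad |KF|=\sum_{\alpha\in F}t_0(\alpha). \tag{2}$$

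## 3. Recognition of Regular Functions with Small Excess

### 3.1. Structure of Shifted Families

Let $F\subseteq L(k,r)$ be shifted. A *prefix* is the beginning u of some word of the layer. Its *section* $F_u=\{\beta:u\beta\in F\}$ is a shifted family in a layer of a sub-cube.

**Definition 3.** A prefix u is *mixed* if $0<\mu(F_u)<1$. It is a *fork* if both $u0$ and $u1$ are mixed. A prefix $w1$ is a *cut* if $F_{w1}=\emptyset$ and $F_w\neq\emptyset$. The number of cuts is denoted by $g(F)$.

A nonempty F consists precisely of the words that do not begin with a cut. We bound the number of forks first, and then the number of cuts.

The first lemma uses the classical device of replacing sections by initial segments. For the behaviour of families with minimum shadow under splitting, see Serra and Vena (2023).

**Lemma 1.** *Let $F\subseteq L(k,r)$ be shifted, with $k,r\ge1$. Then $\mu(F_1)\le\mu(F_0)$,*

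$$|\partial F|=|\partial F_0|+|\partial F_1|,\qquad |KF|=|KF_0|+|KF_1|, \tag{3}$$

*and $\varepsilon(F)\ge\varepsilon(F_0)+\varepsilon(F_1)$.*

*Proof.* For any family,

$$\partial F=0(\partial F_0\cup F_1)\cup1\,\partial F_1,\qquad KF=0\,KF_0\cup1(F_0\cap KF_1).$$

So (3) holds whenever $F_1\subseteq\partial F_0$ and $KF_1\subseteq F_0$. As F is shifted, all upper neighbours of members of $F_1$ lie in $F_0$. This gives both inclusions, and also $\mu(F_1)\le\mu(F_0)$.

Now put $F'=0F_0^\circ\cup1F_1^\circ$. We have

$$\mu(KF_1^\circ)\le\mu(F_1^\circ)\le\mu(F_0^\circ)\le\mu(\partial F_0^\circ).$$

These four families are initial segments, so both inclusions, and hence (3), hold for $F'$ as well. It follows that $\varepsilon(F)-\varepsilon(F_0)-\varepsilon(F_1)=\varepsilon(F')\ge0$. □

**Lemma 2.** *A shifted family F has at most $4\varepsilon(F)$ forks. Consequently, a set of mixed prefixes, none of which begins another, has at most $1+4\varepsilon(F)$ members.*

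*Proof.* For mixed u put $\Delta(u)=\varepsilon(F_u)-\varepsilon(F_{u0})-\varepsilon(F_{u1})$. By Lemma 1, $\Delta(u)\ge 0$. Empty and full sections have $\varepsilon=0$, so $\sum_u\Delta(u)=\varepsilon(F)$. We claim that if u is a fork and one of $u0$, $u1$ is not a fork, then

$$\Delta(u)+\Delta(u0)+\Delta(u1)\ge1. \tag{4}$$

Passing to $F_u$, and to the dual if necessary, we may assume that u is empty and that the prefix 1 is not a fork. The prefixes 0 and 1 are mixed, so $k,r\ge2$.

The section $F_1$ contains its smallest word, so $F_{10}\ne\emptyset$. The sections $F_0$ and $F_1$ miss their largest words, so $F_{01}$ and $F_{11}$ are not full. Since $F_{10}\subseteq F_{01}$, both 10 and 01 are mixed. As 1 is not a fork, this forces $F_{11}=\emptyset$.

Put

$$X=F_{00}^\circ,\quad Y=F_{01}^\circ,\quad Z=F_{10}^\circ,\qquad F'=00X\cup01Y\cup10Z .$$

Then $\emptyset\ne Z\subseteq Y$ and $\mu(Y)<1$. Lemma 1 applied to $F_0$ gives $\mu(Y)\le\mu(X)$, whence $KZ\subseteq KY\subseteq X$. Moreover,

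$$Y\subsetneq\partial X. \tag{5}$$

This follows from (1) if X is not full, and from $\mu(Y)<1$ if X is full.

These inclusions show that $|\partial F'|=|\partial X|+|\partial Y|+|\partial Z|$ and $|KF'|=|KX|+|KY|+|KZ|$. Here no word of $KF'$ begins with 11, because $k\ge2$. Applying (3) to F, $F_0$ and $F_1$, we see that the left side of (4) equals $\varepsilon(F')$.

Suppose that $\varepsilon(F')=0$. Call a position *used* by a family if some member has a 1 there. Let T be the set of positions used by $00X$, and put $t=|T|\ge k$. By (5), $F'$ uses exactly T and the first two positions, so $|\partial^{k-1}F'|=t+2$.

By Theorem B, the initial segment $(F')^\circ$ also uses $t+2$ positions. It therefore contains all words whose k 1s lie in the last $t+1$ positions, and so $K^{t+1-k}(F')^\circ\neq\emptyset$. By the dual of Theorem B, $K^{t+1-k}F'\ne\emptyset$. Thus there are $t+1$ positions such that every placement of k 1s in them gives a member of $F'$.

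These positions are all used by $F'$, and they cannot include both of the first two. So they consist of T and one of the first two. Then Y or Z contains $\partial X$, contradicting (5). This proves (4).

Each $\Delta(v)$ occurs in at most two of the inequalities (4). Hence at most $2\varepsilon(F)$ forks have a child that is not a fork. In the forest induced by the forks, the vertices with two children are no more numerous than the leaves. This gives the first assertion. The second follows because the tree of mixed prefixes, if nonempty, has one more leaf than it has forks. □

For $1\le j\le k$ put $F^{(j)}=\{\alpha:\alpha1^j\in F\}$. This is a shifted family in $L(k-j,r)$.

The next proof compares these families with those of an initial segment. That comparison, and the counting of cuts, are standard in the theory of stable monomial ideals (Eliahou and Kervaire, 1990; Bigatti, 1993; Aramova *et al.*, 1998). We give the details because we need to keep track of both excesses.

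**Lemma 3.** *Let $F\subseteq L(k,r)$ be nonempty and shifted, with $k,r\ge1$. Then $e(F^{(j)})\le e(F)$ for all j, and*

$$g(F)+\sum_{j=1}^k e^*(F^{(j)})\le r\,(e(F)+1).$$

*Proof.* Put $I=F^\circ$ and $\delta_j=|F^{(j)}|-|I^{(j)}|$. Each $I^{(j)}$ is an initial segment.

We first show that $\delta_1\ge0$. Let $D=(F^{(1)})^\circ$. If $\gamma0\in F$, then $\gamma\in KF^{(1)}$. Hence

$$|F|\le|F^{(1)}|+|KF^{(1)}|\le|D|+|KD|.$$

Suppose that there is a word $\beta\in I^{(1)}\setminus D$. All words of D are smaller than β, and so are all words of $KD$. Indeed, erase the last 1 of $\gamma\in KD$ to obtain $\alpha\in D$. At the first position where α and β differ, α has a 0. As α and β have equally many 1s, α has a 1 further on. So γ agrees with α up to and including that position, and $\gamma<\beta$.

Thus $D1\cup(KD)0$ consists of at least $|F|=|I|$ words smaller than $\beta1\in I$, which is impossible. So $\delta_1\ge0$. Applying this to $F^{(j)}$ gives, by induction,

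$$|F^{(j+1)}|\ge\big|((F^{(j)})^\circ)^{(1)}\big|\ge|I^{(j+1)}|.$$

Hence all $\delta_j\ge0$. By (2),

$$e(F)=\sum_{j=1}^k\delta_j,\qquad e(F^{(j)})\le|\partial F^{(j)}|-|\partial I^{(j)}|=\sum_{i>j}\delta_i\le e(F).$$

Next we count the cuts. Every word other than $0^r1^k$ can be written uniquely as $w10^b1^d$ with $b\ge1$, and it is then the smallest word with prefix $w1$. Declare its parent to be $w0^b1^{d+1}$, the smallest word with prefix w. This makes the layer a rooted tree, in which F is a subtree containing the root.

Every cut leaves at least one 0 to be placed, so the edges leaving F correspond bijectively to the cuts. A word ending in 0 has no children. A word $\alpha1^j$, with $j\ge1$ and α ending in 0, has $t_0(\alpha)$ children. By (2),

$$g(F)=\sum_{j=1}^k|KF^{(j)}|-(|F|-1).$$

The same formula holds for I. By (2), adding one word to an initial segment of $L(k-j,r)$ increases the size of its image under K by at most r. Therefore

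$$g(F)+\sum_je^*(F^{(j)})-g(I)=\sum_j\Big(|K(F^{(j)})^\circ|-|KI^{(j)}|\Big)\le r\sum_j\delta_j=r\,e(F).$$

Finally, if $w1$ is a cut of I, then $w0$ is a prefix of the largest word of I. So $g(I)\le r$. □

### 3.2. Identification: The Main Procedure

As in Aslanyan *et al.* (2024), we treat the layers separately and query extreme words of sub-cubes. Our search must also backtrack. Lexicographic traversals of regular functions go back to Peled and Simeone (1985).

Let $F\subseteq L(k,r)$, with $k,r\ge1$, be the set of zeros of a regular function on one layer. Query the smallest and the largest word. If the answers agree, the function is constant on the layer. Otherwise call the following procedure with the empty prefix.

**Procedure Explore(u).** The prefix u is known to be mixed, with $F_u\subseteq L(a,b)$.

1. Consider the words $u1^{a-j}0^b1^j$ for $0\le j\le a$. There is a d with $0\le d<a$ such that they are units for $j\le d$ and zeros for $j>d$. Query them in the order $j=1,\,a-1,\,2,\,a-2,\dots$ until d is known. Put $i=a-d$ and output the cut $u1^i$.
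2. For $t=i-1,i-2,\dots,0$, query $u1^t01^{a-t}0^{b-1}$, the largest word with prefix $u1^t0$. If it is a unit, call Explore($u1^t0$). At the first zero, return.

To see that this is correct, note that every word with prefix u begins with $u1^i$ or with some $u1^t0$, $t<i$. The smallest word with prefix $u1^t0$ is a zero, since $a-t>d$. So this prefix is mixed if its largest word is a unit, and its section is full otherwise. In the latter case the sections for smaller t are full too, because F is shifted.

**Proposition 1.** *The procedure reconstructs every regular function f on $B^n$ with at most $16n(n+e(f))$ membership queries, without knowing $e(f)$. In particular, $\varphi(\mathcal R_n(s))\le16n(n+s)$.*

*Proof.* Consider a layer on which f is not constant. Put $e=e(F)$, $g=g(F)$ and $E=\sum_je^*(F^{(j)})$.

The argument u of a call is empty or ends in 0. Hence different calls output different cuts, and there are at most g calls. Step 1 uses at most $2\min(i,d)+1$ queries. In Step 2, each call receives at most one answer 0, and each answer 1 starts a new call. So the number of queries on the layer is at most

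$$2+5g+2M,$$

where M is the number of pairs consisting of a call and an integer h with $1\le h<\min(i,d)$.

To such a pair assign the prefix $x=u1^{i-h}$ and the number $\ell=d+h$ of 1s that remain after x. Different pairs give different prefixes. For fixed ℓ, these prefixes end in 1 and contain equally many 1s, so none begins another.

Put $j=\lceil\ell/2\rceil$. Since $d<\ell<2d$, we have $j\le d$. The word $x0^b1^\ell$ is a zero, the word $x1^h0^b1^d$ is a unit, and both end in $1^j$. Thus x is a mixed prefix of the family $F^{(j)}$. By Lemmas 2 and 3, at most $1+4e+4e^*(F^{(j)})$ pairs have a given ℓ. Summing over $1\le\ell\le k$ gives

$$M\le k(1+4e)+8E .$$

By Lemma 3 again, the number of queries on the layer is at most

$$2+2k(1+4e)+16(g+E)\le2+2k(1+4e)+16r(e+1)\le16n(e+1).$$

The same bound holds for constant layers. Sum over the $n-1$ inner layers and add one query for each of the two outer ones. □

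The recursion stack can be read from the current prefix. So the procedure needs only O(n) bits of working memory besides its output.

## 4. Resolving Sets and the Lower Bound

**Definition 4.** A set $W\subseteq B^n$ is *free* for a class $\mathcal S$ if there is a function f such that all $2^{|W|}$ functions agreeing with f outside W belong to $\mathcal S$.

Every resolving set of each of these functions contains W, so $\varphi(\mathcal S)\ge|W|$. By counting, even a randomized algorithm that asks arbitrary yes/no questions and succeeds with probability at least 1/2 needs $|W|-1$ questions in the worst case.

We obtain free sets by perturbing one KK-MBF function. Let $n\ge12$ and $q=\lfloor n/6\rfloor$. For $1\le i\le q$ put

$$v_i=0^i1^i0^{\,n-4q-2i},\qquad \omega_i=v_i(10)^q1^q0^q .$$

The word $\omega_i$ lies on layer $2q+i$. Let $I_i$ be the initial segment ending at $\omega_i$. Define $f_0$ by taking as zeros all layers up to $2q$, together with $I_1,\dots,I_q$. Since $v_1>v_2>\dots>v_q$, this function is monotone, and so it belongs to KK-MBF.

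**Lemma 4.** *Let $1\le d\le q$ and $m\le C_{q+d}^d$. For each i choose a set $H_i\subseteq I_i$ of at most m words with prefix $v_i$, and turn these zeros of $f_0$ into units. The resulting function is monotone. Each of the q changed layers has excess at most $md/(q+1)$.*

*Proof.* An upper neighbour of a word of $H_i$ is larger than $\omega_{i+1}$ if $i<q$, and lies on layer $3q+1$ if $i=q$. So it is a unit of $f_0$, which gives monotonicity.

The segment $J=(I_i\setminus H_i)^\circ$ arises from $I_i$ by deleting its $|H_i|$ largest words. These all begin with $y=v_i(10)^q1^{q-d}$, because the layer has $C_{q+d}^d$ words with this prefix and $\omega_i$ is the largest of them. The excess of $I_i\setminus H_i$ is at most $|\partial I_i\setminus\partial J|$.

Let $\beta\in\partial I_i\setminus\partial J$. It is obtained by erasing a 1 from a deleted word. If that 1 were in y, we could put it back at a 0 after y and obtain a member of J above β. So β begins with y.

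Hence β has $q+1$ upper neighbours with prefix y, and all of them were deleted. Each deleted word has d lower neighbours with prefix y. Thus $(q+1)\,|\partial I_i\setminus\partial J|\le md$. □

**Proposition 2.** *There is an absolute constant $c>0$ such that the following hold for all sufficiently large n.*

*(a) The class $\mathcal R_n(0)$ has a free set of size $\lfloor n/6\rfloor(\lfloor n/6\rfloor-1)$.*

*(b) If $n\le s\le2^{\sqrt n}$, the class $\mathcal R_n(s)$ has a free set of size at least*

$$\frac{c\,ns}{\log_ns\cdot\log_2(2s/n)} .$$

*Proof.* For $1\le i\le q$ and $0\le j\le q-2$ put

$$y_{ij}=v_i(10)^j0111 .$$

None of these prefixes begins another. The words $y_{ij}z$ of layer $2q+i$ lie in $I_i$. Here z ranges over $L(2q-j-3,\,2q-j-1)$, so z contains each letter at least $q-1$ times.

Let $\mathrm{inv}(z)$ be the number of pairs of positions of z in which a 0 precedes a 1. For $t\le q-1$, the number of z with $\mathrm{inv}(z)=t$ is the partition number $p(t)$. Put $P(N)=p(0)+\dots+p(N)$.

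Fix $0\le N\le q-1$. Let U be the set of all these words $y_{ij}z$ with $\mathrm{inv}(z)<N$, and let W be the set of those with $\mathrm{inv}(z)=N$. Then

$$|W|=q(q-1)p(N).$$

For $S\subseteq W$, let $f_S$ be obtained from $f_0$ by turning $U\cup S$ into units.

We check that replacing a factor 01 by 10 in a new unit $y_{ij}z$ again gives a unit. As $y_{ij}$ ends in 1, there are three cases.

- The factor lies in z. Then $\mathrm{inv}(z)$ drops by one, and the result is in U.
- The 0 of the factor lies in $v_i(10)^j$. Then this prefix increases, and the result is larger than $\omega_i$.
- The factor lies in the block 0111. Then the result begins with $v_i(10)^{j+1}11$. It is larger than $\omega_i$, which begins with $v_i(10)^{j+1}10$.

So the zeros of $f_S$ are shifted on every layer. Apply Lemma 4 with $m=(q-1)P(N)$. If

$$1\le d\le q\quad\text{and}\quad(q-1)P(N)\le C_{q+d}^d, \tag{6}$$

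then $f_S$ is regular, and each changed layer has excess less than $dP(N)$. Taking $N=0$ and $d=1$ proves (a).

For (b) take $d=\lceil3\log_ns\rceil\le4\log_ns$. Since $s\le2^{\sqrt n}$, for large n we have $q/d\ge n^{1/3}$, and therefore

$$C_{q+d}^d\ge(q/d)^d\ge s .$$

Also $qd\le n\log_ns\le s$. So there is a largest $N\ge0$ with $qd\,P(N)\le s$.

We now use the formula $p(t)\sim e^{\pi\sqrt{2t/3}}/(4\sqrt3\,t)$ of Hardy and Ramanujan (1918). It gives $p(q)=e^{(\pi/3+o(1))\sqrt n}>2^{\sqrt n}$, so $N\le q-1$. Thus (6) holds and $e(f_S)\le qd\,P(N)\le s$ for all S. Hence W is free for $\mathcal R_n(s)$.

The same formula gives

$$P(N+1)=O\big(\sqrt{N+1}\,p(N)\big),\qquad \sqrt{N+1}=O\big(\log_2(2P(N))\big).$$

By the choice of N, we have $P(N+1)>s/(qd)$ and $P(N)\le s/(3q)\le3s/n$. Consequently

$$|W|=\Omega\!\left(\frac{q^2\,P(N+1)}{\sqrt{N+1}}\right)=\Omega\!\left(\frac{ns}{d\,\log_2(2s/n)}\right).\qquad□$$

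Part (a) shows that the linear bound on resolving sets of KK-MBF does not extend even to $\mathcal R_n(0)$. The quadratic bound on queries does extend, and we can now say exactly how far.

**Proposition 3.** *Let $s=s(n)\ge0$.*

*(a) $\varphi(\mathcal R_n(s))=O(n^2)$ if and only if $s=O(n)$. In that case $\varphi(\mathcal R_n(s))=\Theta(n^2)$.*

*(b) $\varphi(\mathcal R_n(s))$ is polynomially bounded if and only if s is.*

*(c) For fixed $a>1$, $\varphi(\mathcal R_n(n^a))$ is $O(n^{a+1})$ and $\Omega(n^{a+1}/\log n)$.*

*Proof.* All upper bounds follow from Proposition 1, and the bound $\Omega(n^2)$ follows from Proposition 2(a).

Suppose that $s/n$ is unbounded. Then so is $\sigma=\min(s,n^2)/n$. For $\sigma\ge1$, Proposition 2(b) gives

$$\frac{\varphi(\mathcal R_n(s))}{n^2}\ge\frac{c\,\sigma}{2\log_2(2\sigma)},$$

which is unbounded. This proves (a). For (b) and (c), apply Proposition 2(b) to $\min(s,2^{\sqrt n})$ and to $n^a$, respectively. □

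## 5. A Special Case: Zero Excess without Regularity

Let $\mathcal M_n$ be the class of all MBFs on $B^n$ with $e(f)=0$. It is the full class of functions whose zeros minimize the shadow on every layer.

**Proposition 4.** *We have $\varphi(\mathcal M_n)=C_n^{\lfloor n/2\rfloor}+C_n^{\lfloor n/2\rfloor+1}$ and $\log_2|\mathcal M_n|=\Theta(n^3)$. In particular, identifying a member of $\mathcal M_n$ takes $\Omega(n^3)$ questions even when arbitrary yes/no questions are allowed.*

*Proof.* The upper bound on φ is that of Hansel (1966). For the lower bound it suffices to observe that the classical hard functions belong to $\mathcal M_n$. Let f be zero exactly on the layers up to $\lfloor n/2\rfloor$. Changing f at any one vertex of layer $\lfloor n/2\rfloor$ or $\lfloor n/2\rfloor+1$ preserves monotonicity. It also preserves zero excess, since one word, or all words of a layer but one, form an initial segment after a permutation of the variables. So every resolving set of f contains both layers.

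To bound $|\mathcal M_n|$ from below, apply Lemma 4 with $d=1$ and $m=q$. Let $H_i$ be any q of the $C_{4q-1}^{2q}=2^{\Omega(n)}$ words of $I_i$ with prefix $v_i0$. Each layer has excess less than 1, and there are $2^{\Omega(nq^2)}=2^{\Omega(n^3)}$ choices.

For the upper bound we use the standard argument that lexicographic ideals have the most generators (see Aramova *et al.*, 1998). Let $F\subseteq L(k,r)$ be nonempty with $e(F)=0$, and put $D_j=\partial^{k-j}F$. Let $G(F)$ be the set of component-wise minimal words that have at most k 1s and lie below no member of F. This set determines F, and

$$|G(F)|=\sum_{j=1}^k\big(|KD_{j-1}|-|D_j|\big).$$

By Theorems A and B, $D_j^\circ=\partial^{k-j}F^\circ$. Since $e^*(D_{j-1})\ge0$, we get $|G(F)|\le|G(F^\circ)|$.

Take $\beta\in G(F^\circ)$, and change its last 0s to 1s until it has k 1s. The result is outside $F^\circ$, so it begins with a cut $w1$ and has a 0 after it. Hence β also begins with $w1$. The largest word of $F^\circ$ begins with $w0$, so $w10\dots0$ lies below no member of $F^\circ$. By minimality, $\beta=w10\dots0$.

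Thus $|G(F)|\le g(F^\circ)\le r$. Each layer therefore has $2^{O(n^2)}$ possible sets of zeros, and $|\mathcal M_n|\le2^{O(n^3)}$. □

## 6. Concluding Remarks

The two properties of KK-MBF functions play different roles. Minimum shadows alone do not shorten reconstruction in the worst case. Once the function is regular in a known order, each unit of excess costs O(n) additional queries, and quadratic reconstruction is possible exactly up to excess O(n).

For larger excess our bounds do not coincide. When $s\ge n$ is polynomially bounded, they differ by a factor of order $\log(2s/n)$. We expect the lower bound to give the true order in this range, but we have not proved this.
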